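# Exact Likelihoods and Instance Weights in Learning from Label Proportions Take Time $K^{C-o(1)}$ under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from Label Proportions (LLP) trains an instance classifier on bags for which only the class counts are known. The consistent methods of Kobayashi, Mukuta and Harada use the posterior label probabilities of the instances and the likelihood of the counts. For $K$ instances and $C$ classes, their computation takes $O(K^C)$ operations. We determine the optimal exponent for every fixed $C\ge2$, assuming the randomized Strong Exponential Time Hypothesis (SETH). When the model outputs are $O(\log K)$-bit rationals, computing the likelihood exactly, or even one posterior probability, requires $K^{C-o(1)}$ bit operations. All of these quantities can be computed in $K^C\operatorname{polylog}K$ bit operations. For efficiently constructible rational straight-line programs with intermediate values of polynomial length, the optimal exponent is $C-1$. Any algorithm with additive error $2^{-B}$ and running time $O(K^aB^b)$ has $a+b\ge C$. For $C\ge3$, exact computation requires time $K^{C-1-o(1)}$ even on bags with uniformly random scores. These bounds do not exclude fast approximation at low precision.

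## 1 Introduction

Weakly supervised learning often recovers a supervised risk by averaging over the labels that are compatible with an observation. In Learning from Label Proportions (LLP), the observation is the multiset of labels in a bag, so the average runs over all ways of assigning those labels to the instances.

Kobayashi et al. (2022) built two multiclass methods on this average. Their per-instance method, RC, weights the loss of each instance by its posterior label distribution. Their per-bag method, CC, maximizes the likelihood of the multiset. Both cost $O(K^C)$ operations for a bag of $K$ instances and $C$ classes. With ten classes, their experiments could run neither method for $K\ge16$. They therefore switched to a heuristic and left approximation with guarantees as future work.

It is natural to hope for a better algorithm. Dynamic programming computes the probabilities of about $K^{C-1}$ count vectors, although only one was observed. The input and the answer both have length nearly linear in $K$. We show that, under the randomized Strong Exponential Time Hypothesis (SETH), computing the one answer is essentially as hard as computing the whole table.

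All of the following results assume randomized SETH, a fixed $C$, and model outputs of $O(\log K)$ bits.

- For every $C\ge2$, exact computation of one RC weight, or of the CC likelihood, has bit complexity $K^{C\pm o(1)}$ (Theorems 3.1 and 4.1). The lower bound holds even for balanced counts and almost uniform model outputs. It also gives the optimal exponent for permanents of fixed rank at least three.
- For exact formulas built from $+,-,\times,\div$, subject to mild conditions on constructibility and number size, the optimal number of operations is $K^{C-1\pm o(1)}$ (Theorem 5.1). Approximation to $B$ bits in time $O(K^aB^b)$ requires $a+b\ge C$ (Theorem 5.2).
- For $C\ge3$, exact computation requires time $K^{C-1-o(1)}$ on average, when the scores are uniformly random and the labels are drawn from the model (Theorem 6.1).

The upper bounds use known techniques. The lower bounds are the contribution of this paper.

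## 2 Formulations and Related Studies

We first define the two quantities and the computational model, and then review what is known about their complexity.

### 2.1 LLP

Let $X=(X^{(1)},\dots,X^{(K)})$ be a bag, and let $q_k(y)$ be the probability that the model assigns to label $y\in\{1,\dots,C\}$ for instance $X^{(k)}$. The labels are independent given $X$. We identify the observed multiset $S$ with its count vector $n=(n_1,\dots,n_C)$. Write $[z^n]H$ for the coefficient of $z_1^{n_1}\cdots z_C^{n_C}$ in a polynomial $H$. Then

$$P(S|X)=[z^n]\prod_{k=1}^K(q_k\cdot z),\qquad w_k(y):=P(Y^{(k)}=y\,|\,X,S)=\frac{[z^n]\,q_k(y)z_y\prod_{j\ne k}(q_j\cdot z)}{P(S|X)}.\tag{1}$$

RC minimizes the instance losses weighted by $w_k(y)$. With the cross-entropy loss, CC minimizes $-\log P(S|X)$.

Related exact methods appear in Wei et al. (2023) and Shukla et al. (2023). Ma et al. (2026) give the cost of the likelihood as their reason for matching moments instead. Other work studies the sample complexity of losses that are cheap to evaluate (Busa-Fekete et al., 2025; Applebaum et al., 2025).

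### 2.2 Computational Model

The input consists of $n$ and a *score matrix* $A$ of size $K\times C$, whose entries are positive integers bounded by $K^{O(1)}$. The scores play the role of exponentiated logits:

$$q_k(y)=A_{ky}\Big/\sum_{y'}A_{ky'}.$$

The *weight problem* asks for $w_1(1)$, and the *likelihood problem* asks for $P(S|X)$. Each answer is a fraction in lowest terms and has $O(K\log K)$ bits.

Time means bit operations on a random-access machine. Algorithms may be randomized, with error probability at most $1/3$. Implied constants may depend on $C$, and $\tilde O$ hides powers of $\log K$. A problem *requires time $K^{a-o(1)}$* if it has no $O(K^{a-\varepsilon})$ algorithm for any $\varepsilon>0$.

We use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**SETH.** *For every $\varepsilon>0$ there is a $d$ such that no randomized algorithm decides the satisfiability of $d$-CNF formulas on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$.*

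The following upper bound is the benchmark. It uses a product tree, as Tarlow et al. (2012) did for two classes. Appendix A.1 contains a proof.

**Proposition 2.1.** *For fixed $C\ge2$, the likelihood and all $KC$ weights can be computed with $\tilde O(K^{C-1})$ arithmetic operations, and in time $\tilde O(K^C)$.*

### 2.3 Permanents

The counts follow a Poisson multinomial distribution. Lin et al. (2022) evaluate it by a Fourier transform on $(K+1)^{C-1}$ points. Up to an explicit factor, $P(S|X)$ is also the permanent of a $K\times K$ matrix with $C$ distinct columns. Barvinok (1996) gave a polynomial-time algorithm for permanents of fixed rank, and Kiah et al. (2021) handle repeated columns in $O(C\prod_y(n_y+1))$ operations.

The permanent is #P-hard (Valiant, 1979), and it requires exponential time under the counting version of the Exponential Time Hypothesis (Dell et al., 2014). In those results the number of distinct columns grows with $K$. We know of no published superlinear lower bound for any fixed $C$. In the other direction, nonnegative permanents can be approximated in time polynomial in $K$ and the inverse relative error (Jerrum et al., 2004).

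Our proofs use several existing ideas. Splitting the variables of a formula into groups is standard in reductions from SETH (Pătraşcu and Williams, 2010). Chinese remaindering was used for packing in such reductions by Chen (2018). Expressing a coefficient as a sum over a finite field is the device behind the Chevalley–Warning theorem (see Alon, 1999). Section 6 adapts random self-reduction (Lipton, 1991; Ball et al., 2017), with decoding of rational functions as in Movassagh (2023).

## 3 Per-Instance Method

This section gives the lower bound for RC and the reduction on which all our lower bounds rest.

### 3.1 Lower Bound

**Theorem 3.1.** *Assume SETH, and fix integers $C\ge2$ and $\gamma\ge1$. The weight problem requires time $K^{C-o(1)}$. This holds even when*

$$n_1=\dots=n_C=K/C,\qquad A_{ky}\le K^{\gamma+4},\qquad |q_k(y)-1/C|\le K^{-\gamma}\quad\text{for all }k,y.\tag{2}$$

Appendix A.3 contains the proof. By Proposition 2.1, the exponent $C$ is optimal. Condition (2) shows that the difficulty does not come from confident predictions or from counts that the model considers unlikely.

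### 3.2 Reduction

For rationals $x,x'$ and a prime $p$, write $x\equiv x'\pmod p$ if $p$ divides the numerator of $x-x'$ in lowest terms. Call $n$ *balanced* if $\max_y n_y\le(1+\frac1{5C})K/C$. In the next lemma, implied constants may also depend on $d$ and $\gamma$.

**Lemma 3.2.** *Fix $C\ge2$, $d\ge1$ and $\gamma\ge1$. Let $\varphi$ be a $d$-CNF formula on a sufficiently large number $\nu$ of variables. There is a multiple $K=2^{\nu/C+O(\sqrt\nu)}$ of $C$ for which we can sample, in time $\tilde O(K)$, a $K\times C$ score matrix and a set $\mathcal P$ of primes below $K$ with the following properties. The matrix satisfies the two inequalities in (2), and:*

*(a) If $\varphi$ is unsatisfiable, then for every balanced $n$ and every $p\in\mathcal P$,*

$$w_1(1)\equiv 1/C\quad\text{and}\quad P(S|X)\equiv(-1)^{C-1}\pmod p.\tag{3}$$

*(b) If $\varphi$ is satisfiable, there is an event $E$ of probability $\Omega(1/\log K)$ such that the following holds. For each fixed balanced $n$, conditionally on $E$, both congruences fail for some $p\in\mathcal P$ with probability $1-o(1)$, uniformly in $n$.*

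The proof, in Appendix A.2, has three steps.

First, modulo a prime $p$ larger than every count, $P(S|X)$ is a weighted sum over $\mathbb F_p^{C-1}$ of a product of $K$ affine functions. Each instance therefore defines a hyperplane, and the points on that hyperplane drop out of the sum.

Second, we spend most of the instances on deleting all points outside a box of side $K^{1-o(1)}$. Points of the box encode truth assignments. The points that violate a clause can be deleted with $o(K)$ further hyperplanes in total. This encodes a search over $K^{C-1-o(1)}$ assignments.

Third, one exact answer can be reduced modulo many primes. We make a single bag work for all primes in an interval $[T,T+K^{1-o(1)})$. Since $-T\equiv p-T\pmod p$, the position of $p$ in that interval acts as an additional coordinate. This raises the exponent from $C-1$ to $C$.

## 4 Per-Bag Method

The same reduction applies to CC, and through it to two classical problems.

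### 4.1 Lower Bound

**Theorem 4.1.** *Assume SETH, and fix integers $C\ge2$ and $\gamma\ge1$. The likelihood problem requires time $K^{C-o(1)}$, even on inputs satisfying (2).*

Appendix A.3 proves this together with Theorem 3.1.

### 4.2 Symmetric Polynomials and Permanents

**Corollary 4.2.** *Assume SETH.*

*(a) Evaluating the elementary symmetric polynomial $e_{K/2}$ exactly at $K$ positive $O(\log K)$-bit rationals requires time $K^{2-o(1)}$.*

*(b) For fixed $C\ge3$, computing the permanent of a $K\times K$ matrix of rank at most $C$, with positive $O(\log K)$-bit integer entries, requires time $K^{C-o(1)}$.*

*Proof.* For $C=2$ and $n_1=K/2$,

$$P(S|X)=e_{K/2}(A_{11}/A_{12},\dots,A_{K1}/A_{K2})\prod_kq_k(2),$$

which gives (a). For (b), repeat column $y$ of $A$ exactly $n_y$ times. The resulting matrix can be written in time $\tilde O(K^2)$, and its permanent is $P(S|X)\prod_yn_y!\prod_k\sum_yA_{ky}$. $\square$

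Both exponents are optimal. Proposition 2.1 matches (a). For (b), factor the matrix as $UV^{\mathsf T}$, where $U$ and $V$ have $C$ columns and $O(\log K)$-bit entries. Barvinok's formula expresses the permanent as

$$\sum_{m_1+\dots+m_C=K}m_1!\cdots m_C!\,\Big([z^m]\prod_kU_k\cdot z\Big)\Big([z^m]\prod_kV_k\cdot z\Big),$$

and two product trees evaluate this in time $\tilde O(K^C)$.

## 5 Approximation Method

An implementation can avoid long exact fractions in two ways. It can evaluate an exact formula in floating-point arithmetic, or it can use an approximate formula. We give a lower bound for each.

### 5.1 Exact Formulas

Consider straight-line programs with inputs $q_k(y)$, the constant $1$, and the operations $+,-,\times,\div$. The length of a program is its number of operations. Call a family of programs, one for each multiple $K$ of $C$, *admissible* if it meets two conditions:

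- Each program can be written down in time $\tilde O(K+\text{length})$.
- On score matrices with entries at most $K^5$, the program never divides by zero, and its exact intermediate values have $K^{O(1)}$ bits.

The usual dynamic program and the algorithm of Proposition 2.1 are admissible.

**Theorem 5.1.** *Assume SETH, and fix $C\ge2$ and $\varepsilon>0$. No admissible family of length $O(K^{C-1-\varepsilon})$ computes $w_1(1)$, or $P(S|X)$, for the counts $n_y=K/C$.*

Appendix A.4 contains the proof. In this model, the $O(K^C)$ operation count of Kobayashi et al. can thus be reduced by one factor of $K$ and by no further power.

### 5.2 Guaranteed Accuracy

**Theorem 5.2.** *Assume SETH, and fix $C\ge2$ and $a,b\ge0$. Suppose that an algorithm, given an input and an integer $B$, approximates $w_1(1)$ or $P(S|X)$ with additive error at most $2^{-B}$ in time $O(K^aB^b)$. Then $a+b\ge C$.*

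Appendix A.5 contains the proof. In particular, a method that is linear in the bag size, as the heuristic of Kobayashi et al. is, cannot guarantee error $\delta$ in time $O(K\log^{b}(1/\delta))$ for any $b<C-1$.

The proof takes $B=\Theta(K\log K)$. The theorem does not constrain an algorithm that is only asked for a few digits. Indeed, on inputs satisfying (2) with $\gamma\ge2$, the uniform multinomial probability is already within a factor $1+O(1/K)$ of $P(S|X)$.

## 6 Randomly Generated Bags

The bags in Lemma 3.2 are highly structured. We now show that random bags can lower the exponent by at most one.

A *random bag* has independent scores, each uniform on $\{1,\dots,K^8\}$. Its labels are drawn independently from $q_1,\dots,q_K$, and $n$ is their count vector. The model is therefore correctly specified.

**Theorem 6.1.** *Assume SETH, and fix $C\ge3$ and $\varepsilon>0$. No algorithm running in time $O(K^{C-1-\varepsilon})$ solves the weight problem, or the likelihood problem, with probability at least $9/10$ for all large $K$. The probability is over the random bag and the algorithm's coins.*

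Appendix A.6 contains the proof. Unlike the worst-case bounds, this one leaves a factor of $K$ below Proposition 2.1.

## 7 Conclusion

Under randomized SETH and for every fixed number of classes, we determined the cost of the exact computations in RC and CC. The exponent of the bag size is $C$ for bit operations and $C-1$ for admissible arithmetic programs. One weight is as hard as all the weights together, and one likelihood is as hard as the whole distribution. It remains open whether the exponent for random bags is also $C$, and whether the arithmetic bound extends to programs with arbitrary real constants.

## References

- N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing* 8, 1999.
- L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.
- M. Ball, A. Rosen, M. Sabin, P. N. Vasudevan. Average-case fine-grained hardness. *STOC*, 2017.
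- A. Barvinok. Two algorithmic results for the traveling salesman problem. *Mathematics of Operations Research* 21, 1996.
- R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.
- L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018.
- H. Dell, T. Husfeldt, D. Marx, N. Taslaman, M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms* 10, 2014.
- J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.
- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* 51, 2004.
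- H. M. Kiah, A. Vardy, H. Yao. Computing permanents on a trellis. arXiv:2107.07377, 2021.
- R. Kobayashi, Y. Mukuta, T. Harada. Learning from label proportions with instance-wise consistency. arXiv:2203.12836, 2022.
- Z. Lin, Y. Wang, Y. Hong. The Poisson multinomial distribution and its applications in voting theory, ecological inference, and machine learning. arXiv:2201.04237, 2022.
- R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.
- T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.
- R. Movassagh. The hardness of random quantum circuits. *Nature Physics* 19, 2023.
- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- V. Shukla, Z. Zeng, K. Ahmed, G. Van den Broeck. A unified approach to count-based weakly-supervised learning. *NeurIPS*, 2023.
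- D. Tarlow, K. Swersky, R. Zemel, R. Adams, B. Frey. Fast exact inference for recursive cardinality models. *UAI*, 2012.
- L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8, 1979.
- Z. Wei et al. A universal unbiased method for classification from aggregate observations. *ICML*, 2023.

## A Proofs

We use the following standard algorithms, each of which runs in time linear in its input length up to logarithmic factors (von zur Gathen and Gerhard, 2013, Chapters 5 and 8–11):

- multiplication, division and the extended Euclidean algorithm, for integers and for univariate polynomials over a prime field;
- polynomial interpolation, reduction modulo many primes, and Chinese remaindering;
- recovery of a fraction with numerator and denominator at most $M$, either from its residue modulo an integer greater than $2M^2$ and coprime to the denominator, or from an approximation with error less than $1/(2M^2)$.

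We also use the prime number theorem and the Schwartz–Zippel lemma. The latter says that a nonzero polynomial of total degree $e$ over a field vanishes with probability at most $e/T$ when its arguments are independent and uniform on a set of $T$ field elements.

### A.1 Proof of Proposition 2.1

For a set $I$ of instances, let $H_I=\prod_{k\in I}(q_k\cdot z)$. For each count vector $m$ with total $|I|$, let $G_I(m)=[z^{n-m}]H_{I^c}$, which is zero if $n-m$ has a negative entry.

Arrange the instances in a balanced binary tree, and compute the polynomials $H_I$ from the leaves upward. At the root, $G_I(m)=\mathbb 1\{m=n\}$. If $I$ has children $I'$ and $I''$, then

$$G_{I'}(m')=\sum_{m''}\big([z^{m''}]H_{I''}\big)\,G_I(m'+m'').$$

This computes the arrays $G_I$ from the root downward. At the leaves we obtain $G_{\{k\}}(e_y)$, where $e_y$ is the $y$th unit vector, and $w_k(y)=q_k(y)G_{\{k\}}(e_y)/P(S|X)$.

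After setting $z_C=1$, each step is a product of polynomials in $C-1$ variables, of degree at most $|I|$ in each. Kronecker substitution and Schönhage–Strassen multiplication perform it in $\tilde O(|I|^{C-1})$ arithmetic operations. Each level of the tree therefore costs $\tilde O(K^{C-1})$ operations.

For the bit bound, use the rows of $A$ in place of the $q_k$. All coefficients are then integers with $O(K\log K)$ bits. Each polynomial product becomes one integer product, of cost $\tilde O(K|I|^{C-1})$. Reducing all the answers to lowest terms costs $\tilde O(K^2)$. $\square$

### A.2 Proof of Lemma 3.2

We first turn a coefficient into a sum, and then turn a formula into a list of hyperplanes. For $v=(v_1,\dots,v_{C-1})$ and a scalar $\lambda$, put

$$z(v)=\Big(1+\lambda v_1,\ \dots,\ 1+\lambda v_{C-1},\ 1-\lambda\sum_{c<C}v_c\Big).$$

**Lemma A.1.** *Let $p>C$ be prime, and let $\lambda\in\mathbb F_p^*$. Suppose that $\sum_yn_y=K$ and $0\le n_y\le p-1$ for all $y$. If $H\in\mathbb F_p[z_1,\dots,z_C]$ is homogeneous of degree $K$ and divisible by $z_1+\dots+z_C$, then*

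$$[z^n]H=(-1)^{C-1}\sum_{v\in\mathbb F_p^{C-1}}\omega(v)H(z(v)),\qquad\text{where }\ \omega(v)=\prod_yz_y(v)^{p-1-n_y}.$$

*Proof.* The polynomial $G=H\prod_yz_y^{p-1-n_y}$ is homogeneous of degree $C(p-1)$. The sum $\sum_{x\in\mathbb F_p}x^j$ equals $-1$ if $j$ is a positive multiple of $p-1$, and equals $0$ otherwise. So the only monomial of $G$ that survives summation over $\mathbb F_p^C$ is $\prod_yz_y^{p-1}$, and

$$\sum_{z\in\mathbb F_p^C}G(z)=(-1)^C[z^n]H.$$

As a function, $G$ is invariant under multiplication of $z$ by $\mathbb F_p^*$, and it vanishes where $\sum_yz_y=0$. Every remaining orbit has $p-1\equiv-1$ elements. It contains exactly one point with $\sum_yz_y=C$, and that point is $z(v)$ for exactly one $v$. Hence the same sum equals $-\sum_vG(z(v))$. $\square$

**Lemma A.2.** *From $\varphi$ we can compute positive integers $N_0,\dots,N_{C-1}\le N\le D$, with $D=2^{\nu/C+O(\sqrt\nu)}$, and a list $\mathcal L$ of at most $D$ integer affine forms $\ell(t,v)$, in time $D\,\nu^{O(1)}$. The coefficients of the forms, and their values on the box*

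$$\{(t,v)\in\mathbb Z^C:\ 0\le t<N_0,\ \ 0\le v_c<N_c\ \text{ for }1\le c<C\},$$

*are at most $D$ in absolute value. Call a point of the box free if no form in $\mathcal L$ vanishes there. Then:*

1. *Every point $(t,0)$ of the box is free.*
2. *There is a free point with $v\ne0$ if and only if $\varphi$ is satisfiable.*
3. *Every free point with $v\ne0$ has $v_1\ne0$.*

*Proof.* Let $b=\lceil\sqrt\nu\rceil$ and $J=\lceil(\nu+1)/(Cb)\rceil$. Add a new Boolean variable $u$, and add unused variables until there are $CJb$ in total. Divide them into groups $0,\dots,C-1$, each consisting of $J$ blocks of $b$ variables. Put $u$ in group $1$.

Give each block $i$ its own prime $s_i\in(2^b,2^{b+1})$. There are enough such primes for large $\nu$. Let $N_c$ be the product of the primes of group $c$, and let $N=2^{(b+1)J}=2^{\nu/C+O(\sqrt\nu)}$.

Write a point of the box as $x=(x_0,\dots,x_{C-1})=(t,v)$. If block $i$ belongs to group $c(i)$, its *residue* is $x_{c(i)}\bmod s_i$. The $b$ lowest bits of this residue give truth values to the variables of the block, with $0$ meaning false. By the Chinese remainder theorem, every assignment arises from some point.

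Impose two kinds of rules:

- For each clause: if $u$ is true, then the clause is satisfied.
- For each block in groups $1,\dots,C-1$: if $u$ is false, then the residue of the block is zero.

A point with $v=0$ makes $u$ false and obeys all the rules. A point with $v\ne0$ has a nonzero residue in one of the groups $1,\dots,C-1$. It therefore obeys all the rules exactly when $u$ is true and $\varphi$ is satisfied. Also, $u$ can be true only if $v_1\ne0$. It remains to find forms whose free points are exactly the points that obey the rules.

Each rule depends on the residues of a set $I$ of at most $d+1$ blocks. Put

$$M=\prod_{i\in I}s_i,\qquad L(x)=\sum_{i\in I}\frac M{s_i}\,x_{c(i)}.$$

On the box we have $0\le L(x)<MN$, because $\sum_{i\in I}1/s_i\le1$ for large $\nu$. Moreover,

$$L(x)\equiv(M/s_i)\,x_{c(i)}\pmod{s_i},$$

and $M/s_i$ is invertible modulo $s_i$. Thus the integer $L(x)$ determines all the residues on which the rule depends. For each integer $a\in[0,MN)$ whose corresponding residues violate the rule, add $L-a$ to $\mathcal L$. A point of the box violates the rule exactly when one of these forms vanishes there.

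After duplicate clauses are removed, there are at most $(2\nu+1)^d+CJ$ rules. All the stated bounds hold with

$$D=\big((2\nu+1)^d+CJ\big)\,2^{(b+1)(d+1)}N.\qquad\square$$

We now prove Lemma 3.2. Throughout, $\nu$ is sufficiently large.

**The forms.** Let $m=\nu D$ and $K=Cm$. Make the following uniform choices, independently apart from the dependence of the ranges on $T$:

- an integer $T\in[(1+\frac1{4C})m,\ (1+\frac1{2C})m]$;
- an integer $\lambda\in[2K^{\gamma+1},\ 2K^{\gamma+1}+T)$;
- integers $r_{c,i}\in[0,T)$, for $1\le c<C$ and $1\le i\le N$.

Let $\mathcal P$ be the set of primes in $[T,T+N_0)$ that do not divide $\lambda$. These primes exceed $C$ and are smaller than $2m\le K$. Every balanced $n$ has $n_y\le T-1$ for all $y$.

Take the following affine forms in $v$:

- *clause forms* $\ell(-T,v)$, for $\ell\in\mathcal L$;
- *guard forms* $v_c-a$, for $1\le c<C$ and $a\in\{-N,\dots,-1\}\cup\{N_c,\dots,T-1\}$;
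- *mixing forms* $1-r_{c,i}v_c$, for all $c$ and $i$.

Their number is at most

$$D+(C-1)(T+2N)\le(C-\tfrac12)m+2Cm/\nu\le K-2.$$

Add copies of the constant form $1$ until there are $K$ forms, and list these copies first. There are at least two of them.

Write any one of the forms as $\beta+\sum_{c<C}\alpha_cv_c$, and set $\alpha_C=0$. Then $|\alpha_c|\le K$ and $|\beta|\le K^2$.

We claim that $\beta$ is not divisible by $T+t$ for any $0\le t<N_0$. For guard forms, $0<|\beta|<T$. For mixing and constant forms, $\beta=1$. For a clause form,

$$\beta=\ell(-T,0)\equiv\ell(t,0)\pmod{T+t},$$

and $0<|\ell(t,0)|\le D<T$ by Lemma A.2(1). This proves the claim. In particular, $\beta$ is nonzero and is a unit modulo every $p\in\mathcal P$.

**The bag.** Each form gives one instance $k$, with scores

$$A_{ky}=\lambda|\beta|+\operatorname{sgn}(\beta)\Big(C\alpha_y-\sum_c\alpha_c\Big).$$

The second term is at most $2CK$ in absolute value, and $2K^{\gamma+1}\le\lambda\le3K^{\gamma+1}$. So the scores are positive integers bounded by $K^{\gamma+4}$. Their sum is $C\lambda|\beta|$, and

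$$q_k(y)=\frac1C+\frac{C\alpha_y-\sum_c\alpha_c}{C\lambda\beta}.$$

Hence $|q_k(y)-1/C|\le2K/\lambda\le K^{-\gamma}$. Since the coordinates of $z(v)-(1,\dots,1)$ sum to zero,

$$q_k\cdot z(v)=\frac{\beta+\sum_{c<C}\alpha_cv_c}{\beta}.\tag{4}$$

Instances $1$ and $2$ have exactly uniform probabilities. As $\nu=O(\log K)$, the construction takes time $\tilde O(K)$, including a sieve for $\mathcal P$.

**Reduction modulo a prime.** Fix a balanced $n$ and a prime $p=T+t\in\mathcal P$. All the denominators $C\lambda\beta$ are units modulo $p$. Over $\mathbb F_p$, let $F(v)$ be the product of (4) over the clause and guard forms, and let

$$R(v)=\prod_{c,i}(1-r_{c,i}v_c).$$

Then $\prod_kq_k\cdot z(v)=F(v)R(v)$, and $F(0)=R(0)=\omega(0)=1$.

Modulo $p$, the roots of the guard forms for coordinate $c$ are

$$\{p-N,\dots,p-1\}\cup\{N_c,\dots,T-1\}=\{N_c,\dots,p-1\},$$

because $N_c\le p-N\le T$. So $F$ vanishes unless $0\le v_c<N_c$ for every $c$. For such $v$, a clause form is congruent to $\ell(t,v)$. This integer is smaller than $p$ in absolute value, so it vanishes modulo $p$ only if it is zero. Therefore

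$$F(v)\ne0\iff(t,v)\text{ is a free point of the box}.\tag{5}$$

Put $W=\omega F$, and define

$$\Phi_0=\sum_{v\ne0}W(v)R(v),\qquad\Phi_1=\sum_{v\ne0}v_1W(v)R(v).$$

Apply Lemma A.1 to the two polynomials in (1), namely $\prod_k(q_k\cdot z)$ and $(z_1/C)\prod_{k\ge2}(q_k\cdot z)$. Both are divisible by $\sum_yz_y$, because instance $2$ is uniform. Since $q_1\cdot z(v)=1$, their values at $z(v)$ are $F(v)R(v)$ and $(1+\lambda v_1)F(v)R(v)/C$. We obtain

$$P(S|X)\equiv(-1)^{C-1}(1+\Phi_0)\pmod p,\tag{6}$$

$$P(S|X)\Big(w_1(1)-\frac1C\Big)\equiv(-1)^{C-1}\frac\lambda C\,\Phi_1\pmod p.\tag{7}$$

**Part (a).** If $\varphi$ is unsatisfiable, then Lemma A.2(2) and (5) give $\Phi_0=\Phi_1=0$. Equation (6) is then the second congruence in (3). It also shows that $P(S|X)$ is a unit modulo $p$, so (7) gives the first congruence.

**Part (b).** Fix a free point $(t,v^*)$ with $v_1^*\ne0$. Let $E$ be the event that $T+t$ is prime. The integer $T+t$ is uniform on an interval of length about $m/(4C)$ inside $[m,2m]$. By the prime number theorem, $\Pr(E)=\Omega(1/\log K)$.

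Condition on any $T$ in this event, and put $p=T+t$. At most $C+1$ residues of $\lambda$ modulo $p$ make either $\lambda$ or a coordinate of $z(v^*)$ zero. Each residue has probability at most $1/T$. So with probability $1-O(1/K)$, we have $p\in\mathcal P$ and $W(v^*)\ne0$. Condition on such a $\lambda$.

For $j\in\{0,1\}$ we can write $\Phi_j=\sum_vV_j(v)R(v)$. Here $V_j$ does not depend on the $r_{c,i}$, is supported in $\{0,\dots,N-1\}^{C-1}$, and is nonzero at $v^*$. Regard $\Phi_j$ as a polynomial in the $r_{c,i}$. For $0\le h_1,\dots,h_{C-1}<N$, the coefficient of $\prod_c\prod_{i\le h_c}r_{c,i}$ is

$$\pm\sum_vV_j(v)\prod_cv_c^{h_c}.$$

The Vandermonde matrix on $\{0,\dots,N-1\}$ is invertible modulo $p$, and so is its $(C-1)$-fold tensor power. Thus at least one of these coefficients is nonzero. The polynomial has total degree at most $(C-1)N$, so it vanishes with probability at most $(C-1)N/T\le C/\nu$.

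With probability $1-o(1)$, both $\Phi_0$ and $\Phi_1$ are therefore nonzero. By (6), the second congruence in (3) fails. The denominator of $P(S|X)$ is not divisible by $p$. So the first congruence in (3) would make the left side of (7) zero modulo $p$, and it fails as well. None of these probability bounds depends on $n$. $\square$

### A.3 Proof of Theorems 3.1 and 4.1

Suppose that one of the two problems can be solved in time $O(K^{C-\varepsilon})$ on inputs satisfying (2). We may assume $\varepsilon\le1$. By repetition and majority vote, reduce the error probability to $1/K$.

Given a $d$-CNF formula, sample a score matrix by Lemma 3.2, set $n_y=K/C$, and run the algorithm. Then test the relevant congruence in (3) for all $p\in\mathcal P$. The test takes time $\tilde O(K)$, since it is one division by the product of the primes.

Repeat this $O(\log K)$ times, and declare the formula satisfiable if a congruence ever fails. By Lemma 3.2, the decision is correct with probability at least $2/3$. The running time is

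$$\tilde O(K^{C-\varepsilon})=2^{(1-\varepsilon/C)\nu+O(\sqrt\nu)}.$$

The saving $\varepsilon/C$ does not depend on $d$, which contradicts SETH. $\square$

### A.4 Proof of Theorem 5.1

**Lemma A.3.** *Let $x$ be a rational with $O(K\log K)$ bits, and let $c\ge1$ be a constant. Let $\mathcal E$ be a set of at most $K^c$ primes that contains the prime divisors of the denominator of $x$. Without knowing $\mathcal E$, we can sample $O(K)$ primes from $[K^{c+2},2K^{c+2}]$ in time $\tilde O(K)$ such that, with probability $1-o(1)$, they avoid $\mathcal E$ and $x$ can be recovered from its residues in time $\tilde O(K)$.*

*Proof.* The interval contains $\Omega(K^{c+2}/\log K)$ primes. Draw a sufficiently large constant multiple of $K$ of them by rejection sampling. The probability of a repetition or of hitting $\mathcal E$ is $O(\log K/K)$. Otherwise their product is large enough for Chinese remaindering and rational reconstruction. $\square$

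Suppose that an admissible family has length $O(K^{C-1-\varepsilon})$, where $\varepsilon\le1$. Fix an input satisfying (2) with $\gamma=1$. Let $\mathcal E$ consist of the primes that divide the numerator or denominator of some nonzero input or intermediate value. By admissibility, $|\mathcal E|\le K^{O(1)}$.

Modulo any prime outside $\mathcal E$, the program runs without dividing by zero and returns the residue of the answer. Run it modulo each prime sampled by Lemma A.3, reading only the inputs that it uses. This recovers the exact answer in time $\tilde O(K^{C-\varepsilon})$, contradicting Theorem 3.1 or Theorem 4.1. $\square$

### A.5 Proof of Theorem 5.2

On inputs satisfying (2) with $\gamma=1$, both answers have numerator and denominator at most $M=(CK^5)^K$. An approximation with $B=\lceil2\log_2M\rceil+2=O(K\log K)$ therefore determines the exact fraction, which can be recovered in time $\tilde O(K)$. The total time is $\tilde O(K^{a+b}+K)$. Theorems 3.1 and 4.1 give $a+b\ge C$. $\square$

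### A.6 Proof of Theorem 6.1

Suppose that such an algorithm exists, where we may assume $\varepsilon\le1$.

**Lemma A.4.** *Let $A$ be any score matrix with entries at most $K^5$, and let $(U,n)$ be the scores and counts of a random bag. With probability at least $3/5-o(1)$, the vector $n$ is balanced and we can compute the exact answer for $(A,n)$. The time used is $\tilde O(K^{C-\varepsilon})$.*

*Proof.* Run the assumed algorithm on $(U+\tau A,n)$ for $\tau=1,\dots,4K+1$, stopping each run at its time bound.

*Each query is close to a random bag.* Fix $\tau$ and a row $u$ of $U$. The corresponding row $\delta$ of $\tau A$ has entries at most $5K^6$. The laws of $u$ and $u+\delta$ are within total variation distance $5C/K^2$.

The label of this instance was drawn from $u/\|u\|_1$ instead of $(u+\delta)/\|u+\delta\|_1$. These two distributions are within distance

$$\frac{\|\delta\|_1}{\|u+\delta\|_1}\le\frac{5CK^6}{u_1},$$

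whose expectation is $O(\log K/K^2)$. Summing over the $K$ independent rows, each query is within distance $O(\log K/K)$ of a random bag.

Each answer is thus wrong with probability at most $1/10+o(1)$. By Markov's inequality, at most $K$ answers are wrong with probability at least $3/5-o(1)$. By symmetry, the labels of a random bag are independent and uniform, so $n$ is balanced with probability $1-o(1)$. Assume that both events hold. Balance implies $n_1\ge1$.

*The answers lie on a rational function.* The correct answer at $\tau$ is $f(\tau)/g(\tau)$, where for the likelihood

$$f=[z^n]\prod_k(U_k+\tau A_k)\cdot z,\qquad g=\prod_k\|U_k+\tau A_k\|_1,$$

and for the weight

$$f=[z^n]\,(U_{11}+\tau A_{11})z_1\prod_{k\ge2}(U_k+\tau A_k)\cdot z,\qquad g=[z^n]\prod_k(U_k+\tau A_k)\cdot z.$$

In both cases, $f$ and $g$ are polynomials in $\tau$ of degree exactly $K$, with positive integer coefficients of $O(K\log K)$ bits. The ratio $f_K/g_K$ of their leading coefficients is the answer for $(A,n)$.

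*Decoding.* Let $\mathcal E$ be the set of prime divisors of $f_Kg_K\prod_{\tau=1}^{4K+1}g(\tau)$. It has at most $K^3$ elements for large $K$. Sample primes by Lemma A.3, and consider one of them, $\pi\notin\mathcal E$.

Let $x_\tau$ be the residue modulo $\pi$ of the answer returned at $\tau$. If that answer is malformed, is longer than a correct answer can be, or has a denominator divisible by $\pi$, set $x_\tau=0$. Find $\tilde f,\tilde g\in\mathbb F_\pi[\tau]$ of degree at most $2K$, not both zero, such that

$$\tilde f(\tau)=x_\tau\,\tilde g(\tau)\qquad(\tau=1,\dots,4K+1).$$

This system has $4K+2$ unknowns and $4K+1$ homogeneous equations, so a solution exists. Interpolation followed by the extended Euclidean algorithm finds one in time $\tilde O(K)$. We have $\tilde g\ne0$, since otherwise $\tilde f$ would have $4K+1$ roots and would also be zero.

The polynomial $\tilde fg-\tilde gf$ has degree at most $3K$. It vanishes at each correctly answered $\tau$, and there are at least $3K+1$ of these. Hence it is zero, and the ratio of the leading coefficients of $\tilde f$ and $\tilde g$ is $f_K/g_K$ modulo $\pi$. Lemma A.3 now recovers $f_K/g_K$.

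The queries take time $O(K^{C-\varepsilon})$. Reducing all the answers modulo all the primes, and decoding, takes time $\tilde O(K^2)$. This is within the stated bound because $C\ge3$. $\square$

Given $\varphi$, sample $(A,\mathcal P)$ by Lemma 3.2 with $\gamma=1$. A *trial* draws a fresh random bag $(U,n)$ and runs the procedure of Lemma A.4. It *accepts* if the resulting value violates the relevant congruence in (3) for some $p\in\mathcal P$.

If $\varphi$ is unsatisfiable, then for every sampled $(A,\mathcal P)$ a trial accepts with probability at most $2/5+o(1)$.

Suppose that $\varphi$ is satisfiable. The counts $n$ are independent of $(A,\mathcal P)$. Apply Lemma 3.2(b), average over $n$, and use Markov's inequality. Conditionally on $E$, with probability $1-o(1)$ the sampled pair is one for which the true answer violates the congruence with probability $1-o(1)$ over $n$. For such a pair, a trial accepts with probability at least $3/5-o(1)$.

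Sample $O(\log K)$ independent pairs, and run $O(\log K)$ independent trials on each. Declare $\varphi$ satisfiable if a majority of the trials accept for some pair. By Hoeffding's inequality and a union bound, the decision is correct with probability at least $2/3$. The running time is $\tilde O(K^{C-\varepsilon})=2^{(1-\varepsilon/C)\nu+O(\sqrt\nu)}$ for every fixed $d$, which contradicts SETH. $\square$
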